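\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\pdep}{p_{\mathrm{dep}}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}

\title{A short proof that low-degree phase states are hard to test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alrabiah, Arunachalam, Grewal, and Wright recently proved that testing
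degree-$d$ phase states on $m$ qudits takes
$\Omega(\binom{\lfloor m/2\rfloor}{\lfloor (d-1)/2\rfloor})$ copies and, by a
separate argument, $\Omega(m)$ copies when $d=2$. We give one short proof of
both bounds, using only linear algebra and pairwise independence. It improves
$\lfloor (d-1)/2\rfloor$ to $\lfloor d/2\rfloor$, with an explicit constant that
is valid over every prime field. The idea is to restrict a random phase state to
the graph of a random polynomial of half the degree. This moves the state far
from all phase states, yet leaves most rows of its $t$-copy density matrix
exactly as they were.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A few well-chosen queries are enough to tell whether a function is close to a
low-degree polynomial. This fact is a cornerstone of property
testing~\cite{AKKLR05} and of the PCP theorem~\cite{ALMSS98}, and it is natural
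to ask whether it survives when the function is stored in a quantum state. Fix a
prime $q$ and write $\omega=e^{2\pi i/q}$. A \emph{degree-$d$ phase state} is a
state
\[
  \ket{\psi_f}\coloneqq q^{-m/2}\sum_{x\in\F_q^m}\omega^{f(x)}\ket{x}
\]
in which $f$ is a polynomial of total degree at most $d$.

Over $\F_2$, the cost of \emph{learning} such a state is well understood. One
copy suffices for $d=1$ by the algorithm of Bernstein and Vazirani~\cite{BV97},
and R\"otteler~\cite{Rot09} handled $d=2$ with $O(m)$ copies. For every constant
$d$, Arunachalam, Bravyi, Dutt, and Yoder~\cite{ABDY23} showed that the answer
is $\Theta(m^{d-1})$.

In the \emph{testing} problem, we need only decide whether an unknown state is
(YES) a degree-$d$ phase state or (NO) far from each of them. Alrabiah,
Arunachalam, Grewal, and Wright~\cite{AAGW26} showed that this cannot be done
with $\mathrm{poly}(m,d,q)$ copies, which closes off a natural route to
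$\mathsf{QMA}(2)=\mathsf{NEXP}$. Their proof, the only one we know of, passes
through state designs, concentration of the Haar measure, decoding of
Reed--Muller codes from random errors, and generalized Hamming weights. It gives
nothing for $d=2$, and they treat that case by a different and more elementary
method. This suggests a question:
\begin{center}
  \emph{Can one elementary argument rule out low-degree tests in every degree?}
\end{center}

\subsection{Our results}

We show that it can. As in~\cite{AAGW26}, distance is measured by infidelity;
testers are defined in Definition~\ref{def:tester}.

\begin{theorem}[Low-degree phase states are hard to test]\label{thm:main}
Let $q$ be prime, let $m,d\ge2$, and let $0<\eps\le 1-1/q$. If there is a
$t$-copy $\eps$-tester for degree-$d$ phase states on $m$ qudits, then
\[
  t\ \ge\ \frac16\binom{\lfloor m/2\rfloor}{\le\lfloor d/2\rfloor}
  \qquad\text{and}\qquad t\ \ge\ m-1 .
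\]
\end{theorem}

This contains \cite[Theorem~1.1]{AAGW26}. In its precise form (Sections~3.3
and~3.4 there), that theorem gives
$\Omega(\binom{\lfloor m/2\rfloor}{\le\lfloor (d-1)/2\rfloor})$ copies for fixed
$\eps<1-\pi/4\approx0.21$ and large $m$, and $m-2$ copies for $d=2$ and
$\eps\le1-1/q$. (For $d=1$ it says only that a tester needs at least one copy,
which is clear.) For constant even $d\ge4$, Theorem~\ref{thm:main} raises the
bound from $\Omega(m^{d/2-1})$ to $\Omega(m^{d/2})$. The same proof gives more
over large fields, and it extends to every constant $\eps<1$; see
Remarks~\ref{rem:fields} and~\ref{rem:distance}. The paper~\cite{AAGW26} also
has results on general codes, state designs, and learning, which we do not
revisit.

\subsection{Technical overview}\label{sec:overview}

The proof revolves around one classical notion.

\begin{definition}[Independent points]\label{def:indep}
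Points $u_1,\dots,u_t\in\F_q^n$ are \emph{$k$-independent} if for all
$z_1,\dots,z_t\in\F_q$, some polynomial $p$ of degree at most $k$ satisfies
$p(u_i)=z_i$ for every $i$. We write $\pdep^t(n,k)$ for the probability that a
uniformly random tuple in $(\F_q^n)^t$ is not $k$-independent.
\end{definition}

Theorem~\ref{thm:main} follows from two lemmas. The first says that a tester
must take so many copies that the same number of random points would often be
dependent.

\begin{lemma}[Independence implies no tester]\label{lem:quantum}
Under the hypotheses of Theorem~\ref{thm:main}, a $t$-copy $\eps$-tester can
exist only if
\[
  \pdep^t(m-1,\lfloor d/2\rfloor)\ge 1/3 .
\]
\end{lemma}

To prove it, we let the NO instance be a random phase state restricted to the
graph of a random polynomial of degree $k=\lfloor d/2\rfloor$ in $m-1$
variables. This state has small support, so it is far from every phase state.
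In the $t$-copy density matrix, renormalizing multiplies the $(X,Y)$ entry by
$q^t$, and restricting multiplies it by the probability that the tuples $X$ and
$Y$ both lie on the graph. For a typical $X$ and a nonzero entry, $Y$ lies on
the graph whenever $X$ does. The probability is then $q^{-t}$, and the two
factors cancel.

The second lemma says that dependence is rare. Let $D_k(r)$ be the dimension of
the space of polynomial functions of degree at most $k$ on $\F_q^r$.

\begin{lemma}[Random points are independent]\label{lem:classical}
Let $0\le r\le n$ and $t\le D_k(r)/2$. Then $\pdep^t(n,k)\le tq^{r-n}$.
\end{lemma}

Here it suffices to find many independent points inside an arbitrary set of size
$q^r$. We do so by hashing the set into $\F_q^r$ with a random affine map.

\paragraph{Relation to earlier work.}
Our starting point is the degree-$2$ argument of \cite[Section~3.4]{AAGW26},
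which restricts a phase state to a random hyperplane. Our main observation is
that this argument works in every degree once the hyperplane is replaced by the
graph of a polynomial. This makes both the decoder and the comparison with
Haar-random states unnecessary. The identity $AA^\top=I$ in
Lemma~\ref{lem:vanish} comes from the first step of the unique decoding lemma of
Abbe, Shpilka, and Wigderson~\cite[Lemma~6.11]{ASW15}, as presented over $\F_q$
in \cite[Section~5.2]{AAGW26}. The remainder of that lemma spends one more
degree to show that $Y$ is a permutation of $X$. We do not need this, which is
why our bound is better for even $d$.

Lemma~\ref{lem:classical} is known, even without the factor $1/2$. It is derived
in \cite[Section~5.1]{AAGW26}, following \cite[Theorem~4.5]{ASW15}, from the
generalized Hamming weights computed by Wei~\cite{Wei91} and by Heijnen and
Pellikaan~\cite{HP98}; see also~\cite{BOY18,GGHNY24}. We keep the union bound
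from that derivation and replace the Hamming weights by a one-paragraph hashing
argument. Hashing was already used for this purpose over $\F_2$ in
\cite[Appendix~B]{ASW15}, where the leftover hash lemma places an entire Hamming
ball in the image, at some cost in the parameters. We ask for only half of an
independent set, so two terms of inclusion--exclusion are enough. A similar
averaging over random linear maps appears in work of Dhar and
Dvir~\cite[Section~6]{DD22}. None of these results is used as a black box below.

\subsection{Future directions}

For constant $d$ and $\eps$, the true copy complexity is conjectured
in~\cite{AAGW26} to be $\Theta(m^{d-1})$. For $d\ge3$, proving this will require
a different NO instance. Indeed, measure $D_k(m-1)+2$ copies in the
computational basis, and check whether the outcomes lie on the graph of a single
polynomial of degree at most $k$. Our NO instances always pass this check, while
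by a union bound a phase state passes with probability at most $q^{-2}$. Thus
the exponent $\lfloor d/2\rfloor$ is the right one for our pair of ensembles.

\section{Preliminaries}

Random variables are set in bold, $\mathbf{1}\{\cdot\}$ is an indicator, and
$\binom{r}{\le k}\coloneqq\sum_{j=0}^k\binom rj$. We use the testing model
of~\cite{AAGW26}.

\begin{definition}[$\eps$-tester]\label{def:tester}
Call a pure state $\ket\psi$ \emph{$\eps$-far} if
$|\langle\psi_f|\psi\rangle|^2\le1-\eps$ for every degree-$d$ phase state
$\ket{\psi_f}$. A \emph{$t$-copy $\eps$-tester} is an operator
$0\preceq M\preceq I$ whose acceptance probability
$\tr(M\proj{\psi}^{\otimes t})$ is at least $2/3$ on degree-$d$ phase states and
at most $1/3$ on $\eps$-far states.
\end{definition}

Let $\calP_{n,k}$ be the vector space of functions $\F_q^n\to\F_q$ given by
polynomials of degree at most $k$, so that $D_k(n)=\dim\calP_{n,k}$. The
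multilinear monomials are linearly independent as functions, and so
$D_k(n)\ge\binom{n}{\le k}$.

For $u\in\F_q^n$, let $E_u$ be the linear functional $p\mapsto p(u)$ on
$\calP_{n,k}$. Points $u_1,\dots,u_t$ are $k$-independent exactly when
$E_{u_1},\dots,E_{u_t}$ are linearly independent, since both conditions say that
$p\mapsto(p(u_1),\dots,p(u_t))$ has rank $t$. Only the zero function is killed
by all the $E_u$, so they span the dual of $\calP_{n,k}$. Hence $\F_q^n$
contains a $k$-independent set of size $D_k(n)$.

\section{Testing lower bounds}

We prove Lemma~\ref{lem:quantum} in Section~\ref{sec:indist} and deduce
Theorem~\ref{thm:main} in Section~\ref{sec:apply}. The proof of
Lemma~\ref{lem:classical} is postponed to Section~\ref{sec:points}. Throughout
this section, $k\coloneqq\lfloor d/2\rfloor\ge1$.

\subsection{Independence implies indistinguishability}\label{sec:indist}

The computational basis for $t$ copies is indexed by tuples
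$X=(x_1,\dots,x_t)\in(\F_q^m)^t$. For two such tuples, write
\[
  X\sim Y\quad\iff\quad
  \sum_{\ell=1}^t f(x_\ell)=\sum_{\ell=1}^t f(y_\ell)
  \quad\text{for all }f\in\calP_{m,d}.
\]
We need one property of this relation.

\begin{lemma}[Vanishing passes from $X$ to $Y$]\label{lem:vanish}
Suppose that $X\sim Y$ and that $x_1,\dots,x_t$ are $k$-independent. If
$g\in\calP_{m,k}$ vanishes at $x_1,\dots,x_t$, then it vanishes at
$y_1,\dots,y_t$.
\end{lemma}

\begin{proof}
Choose $p_1,\dots,p_t\in\calP_{m,k}$ with $p_i(x_\ell)=\mathbf 1\{i=\ell\}$, and
define $A\in\F_q^{t\times t}$ by $A_{i\ell}\coloneqq p_i(y_\ell)$. The products
$p_ip_j$ and $p_ig$ have degree at most $2k\le d$. Taking $f=p_ip_j$ in the
definition of $X\sim Y$ gives $AA^\top=I$, so $A$ is invertible. Taking $f=p_ig$
gives $A\cdot(g(y_1),\dots,g(y_t))^\top=0$. Hence every $g(y_\ell)$ is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quantum}]
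Write points of $\F_q^m$ as $x=(u,z)$ with $u\in\F_q^{m-1}$ and $z\in\F_q$. For
$f\in\calP_{m,d}$ and $h\in\calP_{m-1,k}$, define
\[
  \Gamma_h\coloneqq\{(u,z):z=h(u)\},\qquad
  \ket{\psi_{f,h}}\coloneqq q^{-(m-1)/2}\sum_{x\in\Gamma_h}\omega^{f(x)}\ket x .
\]
The inner product of $\ket{\psi_{f,h}}$ with any phase state has modulus at most
$q^{m-1}\cdot q^{-(m-1)/2}\cdot q^{-m/2}=q^{-1/2}$, so $\ket{\psi_{f,h}}$ is
$\eps$-far. For independent and uniform $\bm f$ and $\bm h$, set
\[
  \rho_0\coloneqq\E_{\bm f}\bigl[\proj{\psi_{\bm f}}^{\otimes t}\bigr],\qquad
  \rho_1\coloneqq\E_{\bm f,\bm h}\bigl[\proj{\psi_{\bm f,\bm h}}^{\otimes t}\bigr].
\]
The quantity $\sum_\ell\bm f(x_\ell)-\sum_\ell\bm f(y_\ell)$ is linear in
$\bm f$. It is identically zero if $X\sim Y$, and uniform on $\F_q$ otherwise.
Therefore
\begin{equation}\label{eq:entries}
  \bra X\rho_0\ket Y=q^{-mt}\,\mathbf 1\{X\sim Y\},\qquad
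  \bra X\rho_1\ket Y=\bra X\rho_0\ket Y\cdot
     q^t\Pr_{\bm h}\bigl[X,Y\in\Gamma_{\bm h}^{\,t}\bigr].
\end{equation}

Call $X=((u_1,z_1),\dots,(u_t,z_t))$ \emph{good} if $u_1,\dots,u_t$ are
$k$-independent, and \emph{bad} otherwise. We claim that $\rho_0$ and $\rho_1$
agree in every row indexed by a good $X$. If $X\not\sim Y$, both entries are
zero, so suppose that $X\sim Y$. The points of $X$ are $k$-independent, because
we may interpolate with polynomials that ignore $z$. Lemma~\ref{lem:vanish},
applied to $g(u,z)=z-h(u)$, shows that $X\in\Gamma_h^{\,t}$ implies
$Y\in\Gamma_h^{\,t}$. Thus
\[
  \Pr_{\bm h}\bigl[X,Y\in\Gamma_{\bm h}^{\,t}\bigr]
  =\Pr_{\bm h}\bigl[\bm h(u_\ell)=z_\ell\text{ for all }\ell\bigr]=q^{-t},
\]
where the last step holds because $h\mapsto(h(u_1),\dots,h(u_t))$ is linear and
onto $\F_q^t$. By~\eqref{eq:entries}, this proves the claim.

Since $\rho_0-\rho_1$ is Hermitian, its good columns vanish along with its good
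rows. So $\rho_0-\rho_1=\Pi\rho_0\Pi-\Pi\rho_1\Pi$, where $\Pi$ projects onto
the span of the bad tuples. Any $t$-copy $\eps$-tester $M$ therefore satisfies
\[
  \frac13\le\tr\bigl(M(\rho_0-\rho_1)\bigr)\le\tr(M\,\Pi\rho_0\Pi)
  \le\tr(\Pi\rho_0\Pi)=\pdep^t(m-1,k).
\]
The final equality holds because every diagonal entry of $\rho_0$ is $q^{-mt}$.
\end{proof}

\subsection{Application to degree-\texorpdfstring{$d$}{d} phase states}
\label{sec:apply}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $0\le r\le m-1$. If $t\le D_k(r)/2$, then Lemmas~\ref{lem:quantum}
and~\ref{lem:classical} give $1/3\le tq^{r-(m-1)}$. So in every case
\begin{equation}\label{eq:general}
  t\ \ge\ \min\Bigl\{\tfrac12D_k(r),\ \tfrac13q^{m-1-r}\Bigr\}.
\end{equation}
Take $r=\lfloor m/2\rfloor$. Then $D_k(r)\ge\binom r{\le k}$ and
$q^{m-1-r}\ge2^{r-1}\ge\frac12\binom r{\le k}$, which proves the first bound.

For the second, affinely independent points are $k$-independent because $k\ge1$,
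and the affine span of $j$ points has at most $q^{j-1}$ elements. By
Lemma~\ref{lem:quantum} and a union bound,
\[
  \frac13\le\pdep^t(m-1,k)\le\sum_{j=1}^{t-1}\frac{q^{j-1}}{q^{m-1}}<q^{t-m}.
\]
As $q^{-2}<1/3$, this forces $t\ge m-1$.
\end{proof}

The next two remarks are not needed for Theorem~\ref{thm:main}.

\begin{remark}[Larger fields]\label{rem:fields}
Let $r=\lfloor m/2\rfloor$, and suppose that $d<q\le(3/2)^r$; the upper bound
holds for $q=\mathrm{poly}(m)$ once $m$ is large. Then
$D_k(r)=\binom{r+k}{k}\le(k+1)^r\le(2q/3)^r\le q^{r-1}$, so \eqref{eq:general}
gives $t\ge\frac13\binom{r+k}{k}$.
\end{remark}

\begin{remark}[Larger distances]\label{rem:distance}
For an integer $1\le s\le m/2$, split $x=(u,z)$ with $z\in\F_q^s$, and let
$\bm h$ consist of $s$ independent uniform elements of $\calP_{m-s,k}$. The
normalized restriction to $\Gamma_{\bm h}$ is $(1-q^{-s})$-far. In the proof of
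Lemma~\ref{lem:quantum}, we apply Lemma~\ref{lem:vanish} to each coordinate of
$z-h(u)$, and the factors $q^{\pm t}$ become $q^{\pm st}$. So a $t$-copy
$(1-q^{-s})$-tester forces $\pdep^t(m-s,k)\ge1/3$. Then \eqref{eq:general} holds
with $m-s$ in place of $m-1$, and
$t\ge\frac{1}{3\cdot2^s}\binom{\lfloor m/2\rfloor}{\le k}$.
\end{remark}

\section{Independence of random points}\label{sec:points}

It remains to prove Lemma~\ref{lem:classical}. We first show that every large
set contains many independent points.

\begin{lemma}[Large sets have large rank]\label{lem:hash}
Every $S\subseteq\F_q^n$ of size $q^r$ has a $k$-independent subset of size at
least $D_k(r)/2$.
\end{lemma}

\begin{proof}
Fix a $k$-independent set $B\subseteq\F_q^r$ of size $D_k(r)$, and let
$\bm\pi:\F_q^n\to\F_q^r$ be a uniformly random affine map. The values of
$\bm\pi$ at distinct points are uniform and pairwise independent. By
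inclusion--exclusion, each $b\in B$ satisfies
\[
  \Pr[b\in\bm\pi(S)]\ \ge\ q^r\cdot q^{-r}-\binom{q^r}{2}q^{-2r}\ \ge\ \frac12 .
\]
Hence some affine map $\pi$ has $|B\cap\pi(S)|\ge|B|/2$. Choose one preimage in
$S$ for each point of $B\cap\pi(S)$. These preimages are $k$-independent: any
prescribed values are attained at their images by some $p\in\calP_{r,k}$, and
then at the preimages themselves by $p\circ\pi\in\calP_{n,k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:classical}]
Draw $\bm u_1,\dots,\bm u_t\in\F_q^n$ independently and uniformly. If they are
not $k$-independent, then some $\bm u_j$ lies in
\[
  \bm C_j\coloneqq\bigl\{u\in\F_q^n:
     E_u\in\Span\{E_{\bm u_1},\dots,E_{\bm u_{j-1}}\}\bigr\}.
\]
A $k$-independent subset of $\bm C_j$ has size at most $j-1<D_k(r)/2$, so
$|\bm C_j|<q^r$ by Lemma~\ref{lem:hash}. Since $\bm C_j$ is determined by the
earlier points, $\Pr[\bm u_j\in\bm C_j]\le q^{r-n}$. Summing over $j\le t$ gives
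$\pdep^t(n,k)\le tq^{r-n}$.
\end{proof}

\end{document}
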